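# ON THE GEOMETRY, THE NUMBER AND THE RANKS OF CLASSIFICATIONS RECOGNIZABLE BY THE ALGORITHM "CORE-n"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheligovsky and Schwarz described the classifications recognizable by Core-1 and proved that they are self-recognizable by Core-$n$ for every $n$. We extend their criterion to all $n$. The sections of recognizable classifications, and equally those of self-recognizable ones, are exactly the classifications defined by integer polynomials of degree at most $n$ whose coefficients of degree $n$ do not exceed $2^n$ in absolute value. We find the logarithmic asymptotics of the number of recognizable classifications. We also disprove their conjecture that self-recognizability persists when $n$ grows: on any finite range of $n\ge2$ it can hold and fail in an arbitrarily prescribed way.

## 0. Introduction.

The algorithm Core-$n$ (Bongard, 1967) classifies binary vectors by a vote of patterns of rank at most $n$. The geometry of the resulting classifications was investigated by Zheligovsky & Schwarz (1997), referred to below as ZS. Their Theorem 6 treats $n=1$ completely. For $n=2$ they obtained a necessary condition for recognizability. Supported by a computer search in dimensions up to 5, they conjectured that a classification of a hypercube which is self-recognizable by Core-$n$ is self-recognizable by Core-$n'$ for all $n'>n$. We know of no later progress on these matters.

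Three questions are answered here.

*i. What replaces the criterion for Core-1 when $n$ is arbitrary?* For $n\ge2$ recognizability can be lost when the values of some descriptors are fixed. Theorem 1 gives a necessary and sufficient condition for a classification to arise in this way from a recognizable one. It also shows that the larger classification can be chosen self-recognizable by Core-$n'$ for all $n'\ge n$.

*ii. How many classifications are recognizable?* By Theorem 2, in dimension $M$ their number is $(2^{n+1}+1)^{(1+o(1))\binom Mn}$.

*iii. For which sets of values of $n$ can one classification be self-recognizable?* By Theorem 3, on any finite range of $n$ the only restriction is the one found by ZS for $n=1$. Their conjecture thus fails for every $n\ge2$.

The dimensions in Theorems 1 and 3 are large, and we do not try to minimize them.

### 0.1. The algorithm and the notation.

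A *classification* is a partition $O=C_1\sqcup C_2$ of a subset of $X^M=\{0,1\}^M$. The coding is *surjective* if $O=X^M$. Coordinates are called *descriptors*. A *pattern* $\sigma$ of *rank* $j\ge1$ prescribes the values of $j$ descriptors, which form its *support*. We write $\sigma(\mathbf v)=1$ if $\mathbf v$ has these values (*possesses* $\sigma$), and $\sigma(\mathbf v)=0$ otherwise.

Given *learning material* $L_1\subset C_1$, $L_2\subset C_2$, let $N_i(\sigma)$ be the number of vectors of $L_i$ possessing $\sigma$. For parameters $A_i,R_i\in[0,\infty]$, Core-$n$ forms the lists

$$\mathcal S^i=\{\sigma\mid \operatorname{rank}\sigma\le n,\ N_i(\sigma)\ge A_i,\ N_{3-i}(\sigma)\le R_i\}\qquad(i=1,2)$$

and the *vote*

$$V(\mathbf v)=\sum_{\sigma\in\mathcal S^1}\sigma(\mathbf v)-\sum_{\sigma\in\mathcal S^2}\sigma(\mathbf v).$$

**Definition 1.** A classification is *recognizable* by Core-$n$ if $C_1=\{\mathbf v\in O\mid V(\mathbf v)\ge\Delta\}$ for some learning material and some $A_1,R_1,A_2,R_2,\Delta$. It is *self-recognizable* if this can be achieved with $L_1=C_1$, $L_2=C_2$.

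All polynomials are multilinear. We put $x_p=2\mathbf v_p-1$ and $\chi_S=\prod_{p\in S}x_p$. The mean of a function $f$ over the hypercube is denoted by $\langle f\rangle$, and its mean over the vectors possessing $\sigma$ by $\langle f\rangle_\sigma$.

### 0.2. Earlier results and borrowed ideas.

Theorem 6 of ZS is stated for hypercylinders with semiaxes $\rho$ and $\sqrt2\rho$. In terms of inequalities it reads as follows.

*If a classification is recognizable by Core-1, then $C_1$ is cut out of $O$ by a linear inequality in which each descriptor has coefficient $0$, $\pm1$ or $\pm2$. Every classification of $X^M$ of this form is self-recognizable by Core-$n$ for all $n$.*

The representation of a vote by a polynomial appears in Section 4 of ZS and is familiar in the logical analysis of data (Anthony, 2012). For fixed $n$, real polynomials of degree at most $n$ define $2^{(1+o(1))M\binom Mn}$ classifications of $X^M$ (Baldi & Vershynin, 2019; see Anthony, 2026, for growing degree). These results do not tell which polynomials the learning stage can produce.

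Three known ideas are used below:

- Hidden variables can create prescribed interactions between visible ones (Younes, 1996; Montúfar & Rauh, 2015).
- Conditioning on a large value of a sum leads to a Gibbs distribution (Van Campenhout & Cover, 1981; Csiszár, 1984).
- Solutions of a system of constraints can be weighted by giving them many extensions, a standard device in the complexity theory of counting (e.g., Jerrum et al., 1986).

## 1. Votes with a prescribed leading part.

Throughout this Section $n\ge2$ is fixed. Choose positive integers $a_1<a_2<\dots$ so that no sum $\pm a_{p_1}\pm\dots\pm a_{p_k}$ with $1\le k\le n$ distinct indices vanishes. Only $O(p^{n-1})$ values are forbidden when $a_p$ is chosen, so we may assume $a_p=O(p^n)$.

For a pattern $\tau$ of rank $n$ with support $S$, let $\ell(\tau)$ and $\chi_S(\tau)$ be the values of $\sum_{p\in S}a_px_p$ and $\chi_S$ on the vectors possessing $\tau$. On distinct patterns with the same support the values of $\ell$ differ by at least 2.

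Let $c$ be an integer with $0<|c|\le2^n$, and let $e=\operatorname{sign}c$. List the patterns with support $S$ as follows: first those with $\chi_S(\tau)=-e$ in increasing order of $\ell$, then those with $\chi_S(\tau)=e$ in decreasing order of $\ell$. Put

$$G_{S,c}(\mathbf v)=\sum e\,\chi_S(\tau)\,\tau(\mathbf v),$$

where the sum is over the first $|c|$ patterns of the list, and put $G_{S,0}=0$.

The monomial $\prod_{p\in S}\mathbf v_p$ has coefficient $\chi_S(\tau)$ in $\tau(\mathbf v)$. Hence it has coefficient $c$ in $G_{S,c}$. With $p_0=\min S$, the two polynomials $G_{S,\pm1}$ are, in some order,

$$-\prod_{p\in S}(1-\mathbf v_p)\qquad\text{and}\qquad-\mathbf v_{p_0}\prod_{p\in S\setminus\{p_0\}}(1-\mathbf v_p).\tag{1}$$

**Definition 2.** A *standard vote* on $X^m$ is a sum $\sum_{|S|=n}G_{S,c_S}$ with arbitrary integers $|c_S|\le2^n$.

A standard vote is thus a sum $\sum\gamma_\tau\tau$ over the patterns of rank $n$, with $\gamma_\tau\in\{-1,0,1\}$.

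**Definition 3.** A real number $\varphi$ *selects* $1$ if $\varphi>0.65$, selects $-1$ if $\varphi<-0.6$, and selects $0$ if $-0.6<\varphi<0.65$. Its *margin* is its distance from $\{-0.6,\,0.65\}$.

**Lemma 1.** Let $\lambda=1/(100na_m)$. For any standard vote on $X^m$ there is a polynomial

$$Q=\lambda\sum_{p=1}^ma_px_p+\sum_{|S|=n}q_S\chi_S,\qquad|q_S|\le1,$$

such that $\langle Q\rangle_\tau$ selects $\gamma_\tau$ with margin at least $\lambda$ for every pattern $\tau$ of rank $n$.

*Proof.* If $\tau$ has support $S$, then $\langle Q\rangle_\tau=q_S\chi_S(\tau)+\lambda\ell(\tau)$ and $|\lambda\ell(\tau)|\le0.01$. For $c_S=0$ take $q_S=0$. Otherwise put $q_S=t\operatorname{sign}c_S$ and let $t$ grow from 0.

For a pattern in the first half of the list, $\langle Q\rangle_\tau$ falls through $-0.6$ at $t=0.6+\lambda\ell(\tau)$. For a pattern in the second half, it rises through $0.65$ at $t=0.65-\lambda\ell(\tau)$. These moments occur in the order of the list and are at least $2\lambda$ apart. Take for $t$ the $|c_S|$-th moment plus $\lambda$. ▷

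## 2. A geometric criterion for an arbitrary n.

**Definition 4.** A classification $C_1\sqcup C_2\subset X^m$ is a *section* of $C_1'\sqcup C_2'\subset X^M$ if $C_i\times\{\mathbf c\}\subset C_i'$ $(i=1,2)$ for some $\mathbf c\in X^{M-m}$.

**Theorem 1.** For any $n\ge1$ and any classification $O=C_1\sqcup C_2\subset X^m$ the following are equivalent.

*i.* It is a section of a classification recognizable by Core-$n$, with any coding and any learning material.

*ii.* $C_1=\{\mathbf v\in O\mid P(\mathbf v)\ge0\}$, where $P$ is an integer polynomial in $\mathbf v_1,\dots,\mathbf v_m$ of degree at most $n$ whose coefficients of degree $n$ do not exceed $2^n$ in absolute value.

*iii.* It is a section of a classification with surjective coding which is self-recognizable by Core-$n'$ for every $n'\ge n$.

**Remarks.**

1. For $n=1$, condition *ii* is the criterion of ZS. For $n=2$, their Theorem 7 bounds the quadratic coefficients by 4 and also restricts the linear ones. The former bound is exactly what survives in sections.

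2. For $n\ge2$, every classification defined by a real polynomial of degree less than $n$ satisfies *ii*: perturb the polynomial to a rational one and clear the denominators. This includes hypercylinders with arbitrary semiaxes.

3. For $n\ge2$ the additional descriptors cannot be dispensed with. Beigel (1994) exhibited a linear threshold function on $X^m$ for which the absolute values of the coefficients of any representing integer polynomial of degree at most $n$ sum to $2^{\Omega(m/n^2)}$. It satisfies *ii*. For fixed $n$ and large $m$ it is not recognizable, since for a vote this sum is $O(m^n)$.

*Proof.* Clearly *iii* implies *i*. If *i* holds, take $P(\mathbf v)=V(\mathbf v,\mathbf c)-\lceil\Delta\rceil$. A monomial of degree $n$ receives contributions only from the $2^n$ patterns with the same support, and each contributes $0$ or $\pm1$. This proves *ii*.

Suppose *ii* holds. For $n=1$, apply the theorem of ZS to the classification of $X^m$ defined by $P$. For $n\ge2$ we proceed in five steps.

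*Step 1. Reduction to a standard vote.* Start with $\sum G_{S,c_S}$, where the $c_S$ are the coefficients of degree $n$ of $P$. It differs from $P$ by an integer polynomial of degree less than $n$.

Let $S_0\subset\{1,\dots,m\}$ with $0<|S_0|<n$, and let $Z$ consist of $n-|S_0|$ new descriptors, numbered after the old ones. Set the new descriptors to zero in $G_{S_0\cup Z,\pm1}$. By (1), this gives two polynomials in the descriptors of $S_0$, in which $\prod_{p\in S_0}\mathbf v_p$ has coefficients $1$ and $-1$. Adding such terms, each with its own $Z$, we remove the non-constant monomials of the difference in decreasing order of degree. Finally we add one term $G_{Z,1}$ on $n$ further descriptors.

The result is a standard vote $g_0$ on some $X^{m'}$ which takes two consecutive integer values and satisfies

$$g_0(\mathbf v,\mathbf 0)=P(\mathbf v)+\text{const}.\tag{2}$$

Call these $m'$ descriptors *visible*, and let $Q$ be given for $g_0$ by Lemma 1. Below $\beta>0$ is small. Constants in $O(\cdot)$ depend only on $n$ and $g_0$.

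*Step 2. Hidden descriptors.* Let $S$ be a set of visible descriptors with $1\le|S|\le n$, let $p=\min S$, and let $e=\pm1$. An *attachment* of type $(S,e)$ has the following hidden descriptors of its own:

- a descriptor $z$;
- disjoint sets $Y'$ and $Y''$ of $n-|S|$ and $n-2$ descriptors;
- for each $y\in Y=Y'\cup Y''$, another $n-1$ descriptors.

Let $\tau_y$ be the pattern of rank $n$ prescribing the value 1 to $y$ and to its $n-1$ companions. The attachment carries the polynomial

$$h=e\,\chi_{S\setminus\{p\}}\,x_z\,\chi_{Y'}+x_p\,x_z\,\chi_{Y''}+\sum_{y\in Y}\tau_y.$$

We sum $\exp(\beta h)$ over the hidden descriptors. Since $\exp(\beta\chi)=(1+\chi\tanh\beta)\cosh\beta$ for $\chi=\pm1$, summation over $z$ gives a constant multiple of

$$(1+e\,\chi_S\chi_Y\tanh^2\beta)\prod_{y\in Y}\exp(\beta\tau_y).$$

Under the weight $\exp(\beta\tau_y)$ the mean of $x_y$ is $\mu=(\exp\beta-1)/(2^n-1+\exp\beta)\in(0,1)$. Hence the full sum is proportional to

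$$1+e\,\mu^{|Y|}\chi_S\tanh^2\beta,$$

and therefore to $\exp(e\,\zeta_S\chi_S)$, where $\zeta_S=\operatorname{artanh}(\mu^{|Y|}\tanh^2\beta)$. Note that $0<\zeta_S=O(\beta^2)$.

Write $Q-g_0=\text{const}+\sum_{1\le|S|\le n}r_S\chi_S$. For each $S$ take $2\lfloor\beta|r_S|/(2\zeta_S)\rfloor$ attachments of type $(S,\operatorname{sign}r_S)$. Let $g=g_0+\sum h$, the sum being over all attachments. Let $\pi$ be the probability distribution proportional to $\exp(\beta g)$. By construction, its marginal on the visible descriptors is proportional to $\exp(\beta Q+O(\beta^2))$.

Two properties of $g$ will be needed.

First, the terms of the polynomials $h$ have distinct supports of size $n$, each containing a hidden descriptor. A product of $n$ of the $x_p$ is a sum of patterns of rank $n$ with signs $\pm1$. Hence again $g=\sum\gamma_\tau\tau$ over the patterns of rank $n$, with $\gamma_\tau\in\{-1,0,1\}$.

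Second, the attachments come in identical pairs. Within each pair give $z$ opposite values and the other hidden descriptors equal values. Then $g$ reduces to $g_0+\text{const}$. In particular, $g$ takes two consecutive values, and by (2) it reduces to $P+\text{const}$ on a suitable hyperface.

*Step 3. Probabilities of patterns.* Take $J$ disjoint copies of all the descriptors, with the product distribution $\pi^J$. Let $M$ be the total number of descriptors. The sum $W$ of the $J$ copies of $g$ has the form $\sum\gamma_\tau\tau$, where $\gamma_\tau=0$ if $\tau$ meets several copies.

The visible marginal of $\pi$ has density $1+\beta Q+O(\beta^2)$ with respect to the uniform distribution. Given the visible descriptors, the attachments are independent. Each has conditional density $1+\beta(h-\langle h\rangle)+O(\beta^2)$, because the mean of $h$ over its hidden descriptors does not depend on the visible ones.

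A pattern $\tau$ of rank $j\le n+1$ meets at most $n+1$ copies and the hidden descriptors of at most $n+1$ attachments. Therefore, uniformly in $J$ and $\tau$,

$$2^j\pi^J(\tau)=1+\beta\varphi(\tau)+O(\beta^2),\qquad\varphi(\tau)=\sum\langle Q\rangle_\tau+\sum(\langle h\rangle_\tau-\langle h\rangle)=O(1),\tag{3}$$

where the sums run over those copies and attachments.

We claim that for $j=n$ the number $\varphi(\tau)$ selects $\gamma_\tau$ with margin at least $\lambda$. The contributions to $\varphi(\tau)$ are of three kinds:

- The linear parts of the copies of $Q$ contribute at most $0.01$ in absolute value.
- A product of $n$ of the $x_p$ contributes only if its support is that of $\tau$.
- A term $\tau_y$ sharing $k$ descriptors with $\tau$ contributes at most $(2^k-1)2^{-n}$ in absolute value.

There are four cases.

*a.* The support of $\tau$ consists of visible descriptors of one copy. Then Lemma 1 applies.

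*b.* The support is that of one of the first two terms of some $h$. Then $\gamma_\tau=\pm1$ and $|\varphi(\tau)-\gamma_\tau|\le0.01+(n-1)2^{-n}\le0.26$.

*c.* The support is that of some $\tau_y$. If $\tau=\tau_y$, then $\gamma_\tau=1$ and $\varphi(\tau)=1-2^{-n}\ge0.75$. Otherwise $\gamma_\tau=0$ and $\varphi(\tau)=-2^{-n}$.

*d.* In all other cases $\gamma_\tau=0$. The non-empty overlaps of $\tau$ with the patterns $\tau_y$ have sizes $k_i\le n-1$ with $\sum k_i\le n$. Merging two overlaps increases $\sum(2^{k_i}-1)$, and $2^k+2^l-2\le2^{k+l-1}$ for $k,l\ge1$. Hence $\sum(2^{k_i}-1)\le2^{n-1}$, and $|\varphi(\tau)|\le0.51$.

This proves the claim. By (3) we can fix $\beta$ so small that

$$\begin{aligned}&(2^n\pi^J(\tau)-1)/\beta\ \text{ selects }\gamma_\tau&&\text{if }\operatorname{rank}\tau=n,\\&0.9<2^j\pi^J(\tau)<1.1&&\text{if }\operatorname{rank}\tau=j\le n+1.\end{aligned}\tag{4}$$

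*Step 4. Self-recognition.* Let $\bar g$ be the expectation of $g$ under $\pi$. Since $\beta>0$ and $g$ is not constant, $\langle g\rangle<\bar g<\max g$. Put

$$\Delta=\lceil J\bar g\rceil,\qquad C_1'=\{W\ge\Delta\},\qquad C_2'=X^M\setminus C_1'.$$

By the law of large numbers, $|C_1'|/2^M\to0$ as $J\to\infty$.

For a uniformly distributed element of $C_1'$, the joint distribution of any $n+1$ copies tends to $\pi^{n+1}$. This is the conditional limit theorem for a finite alphabet (Csiszár, 1984); we recall the argument. The number of sequences of length $J$ with a given empirical distribution of entropy $H$ is $\exp(JH+O(\log J))$. The distribution $\pi$ is the unique maximizer of entropy among those giving $g$ expectation at least $\bar g$. It is also a limit of empirical distributions with this property. So the empirical distribution of the copies tends to $\pi$ in probability, and the assertion follows from the symmetry between copies.

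Up to permutations of copies there are boundedly many patterns of rank at most $n+1$, and the conditions (4) are strict inequalities. Hence, for large $J$ and $L_i=C_i'$, they remain true with $N_1(\tau)/|C_1'|$ in place of $\pi^J(\tau)$. We may also assume $|C_1'|<2^{M-n-2}$. Take

$$A_1=(1+0.65\beta)2^{-n}|C_1'|,\qquad R_1=2^{M-n},$$

$$A_2=\tfrac34\,2^{M-n},\qquad R_2=(1-0.6\beta)2^{-n}|C_1'|.$$

A pattern of rank less than $n$ has $N_2>R_1$ and $N_1>R_2$. A pattern of rank $n+1$, and hence of any greater rank, has $N_1<A_1$ and $N_2<A_2$. None of these patterns enters either list.

A pattern of rank $n$ has $A_2\le N_2\le R_1$. By (4), it lies in $\mathcal S^1$ exactly when $\gamma_\tau=1$, and in $\mathcal S^2$ exactly when $\gamma_\tau=-1$. Thus for every $n'\ge n$ the vote of Core-$n'$ equals $W$, and $C_1'\sqcup C_2'$ is self-recognized.

*Step 5. The section.* In the first copy, fix all descriptors except the original $m$ so that $g$ becomes $P+k_0$ for an integer $k_0$.

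Sums of $J-1$ values of $g$ cover all integers between $(J-1)\min g+K$ and $(J-1)\max g-K$, where $K$ does not depend on $J$. To see this, let $\max g-\min g$ of the summands vary between two consecutive values of $g$, and let each of the others be $\min g$ or $\max g$.

For large $J$ the other copies can therefore be fixed so as to contribute exactly $\Delta-k_0$. On the resulting hyperface $W\ge\Delta$ means $P\ge0$. ▷

## 3. The number of recognizable classifications.

The bound $2^n$ also determines the number of recognizable classifications when no descriptors are added.

**Theorem 2.** Fix $n\ge2$. Let $\mathcal N_n(M)$ be the number of classifications of $X^M$ recognizable by Core-$n$ with some learning material. Then

$$\log\mathcal N_n(M)=\left(1+O(M^{-1/(4n)})\right)\binom Mn\log(2^{n+1}+1).$$

*Proof.* We may assume that $\Delta$ is an integer of size $O(M^n)$. Each coefficient of degree $n$ of $V-\Delta$ has at most $2^{n+1}+1$ possible values. The other $O(M^{n-1})$ coefficients are integers of size $O(M^n)$. This gives the upper bound.

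For the lower bound put $k=\lceil M^{1-1/(4n)}\rceil$. For each $j=0,\dots,n-1$ reserve a family of $n$ sets of descriptors, $j+1$ of size $k$ and the rest of size 1, all reserved sets being disjoint. Let $g_1$ be the sum of $-\prod_{p\in S}(1-\mathbf v_p)$ over all transversals $S$ of all the families. By (1) it is a standard vote.

The $j$-th family can contribute $-dk^j$ for any $0\le d<k$. Hence $g_1$ takes all the values $0,-1,\dots,-(k^n-1)$. For large $M$,

$$\langle g_1\rangle=-2^{-n}(k+\dots+k^n)\ge-0.3k^n.$$

Let $g_0$ be any standard vote on the remaining $m=M-O(k)$ descriptors. Put

$$g=g_0+g_1,\qquad\Delta=\lceil\langle g_0\rangle-k^n/2\rceil,\qquad C_1=\{g\ge\Delta\}.$$

We use the bounded differences inequality (McDiarmid, 1989): if changing one descriptor changes $f$ by at most $b$, then $|f-\langle f\rangle|\ge t$ on a fraction at most $2\exp(-2t^2/(Mb^2))$ of $X^M$. For both $g$ and $g_0$ we have $b=O(M^{n-1})$. So each of them deviates from its mean by $0.1k^n$ or more only on a fraction $O(\exp(-c\sqrt M))$ of the vectors, where $c>0$ depends only on $n$. In particular, $|C_2|/2^M=O(\exp(-c\sqrt M))$.

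*These classifications are recognizable.* Apply Lemma 1 to $g$ and put $\beta=M^{-n-1}$, so that $|\beta Q|\le1/M$. Include each $\mathbf v\in C_1$ in $L_1$ independently with probability $(1+\beta Q(\mathbf v))/2$. By Chebyshev's inequality, for some outcome all the $O(M^n)$ numbers $N_1(\tau)$ with $\operatorname{rank}\tau=j\le n$ are within $2^{2M/3}$ of their expectations. Then

$$N_1(\tau)=2^{M-j-1}\left(1+\beta\langle Q\rangle_\tau+O(\exp(-c\sqrt M))\right).$$

The error term is $o(\beta\lambda)$, because $1/\lambda=O(M^n)$. Take any $L_2$ and

$$A_1=2^{M-n-1}(1+0.65\beta),\quad R_1=\infty,\quad A_2=0,\quad R_2=2^{M-n-1}(1-0.6\beta).$$

Every pattern of rank less than $n$ lies in $\mathcal S^1$ and not in $\mathcal S^2$, so these patterns add a constant to the vote. By Lemma 1 the patterns of rank $n$ add $g$. Hence $C_1\sqcup C_2$ is recognizable.

*These classifications are distinct.* Write a vector as $(\mathbf v,\mathbf y)$, where $\mathbf y$ is the reserved part. For a fraction $1-o(1)$ of the $\mathbf v\in X^m$ we have $0\le g_0(\mathbf v)-\Delta<k^n$, and then

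$$g_0(\mathbf v)-\Delta=\max\{-g_1(\mathbf y)\mid(\mathbf v,\mathbf y)\in C_1\}.$$

So if two choices give the same $C_1$, their polynomials $g_0-\Delta$ agree on a fraction $1-o(1)$ of $X^m$.

A non-zero polynomial of degree at most $n$ is non-zero on at least a fraction $2^{-n}$ of the hypercube. Indeed, it stays non-zero however the descriptors outside one of its monomials of highest degree are fixed. For large $M$ the two polynomials therefore coincide, and so do their coefficients $c_S$.

Thus $\mathcal N_n(M)\ge(2^{n+1}+1)^{\binom mn}$, and $\binom mn=(1-O(k/M))\binom Mn$. ▷

## 4. Dependence of self-recognizability on n.

**Theorem 3.** Let $T\subset\{1,\dots,N\}$. The following are equivalent.

*i.* There is a classification with surjective coding which, for $1\le n\le N$, is self-recognizable by Core-$n$ if and only if $n\in T$.

*ii.* Either $1\notin T$, or $T=\{1,\dots,N\}$.

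**Remark 4.** Taking $T=\{n\}$ with $2\le n<N$ disproves the conjecture of ZS. Self-recognizability can also be lost and regained any prescribed number of times.

*Proof.* The theorem of ZS shows that *i* implies *ii*, and it supplies examples for $T=\{1,\dots,N\}$. It remains to treat $1\notin T$, and we may assume $N\ge3$. The argument occupies Sections 4.1–4.3.

### 4.1. Frequencies and thresholds.

Let the coding be surjective and $L_i=C_i$. Call $\nu(\sigma)=N_1(\sigma)/|C_1|$ the *frequency* of $\sigma$. Let $F_j(\mathbf v,\theta)$ be the number of patterns of rank $j$ and frequency at least $\theta$ possessed by $\mathbf v$.

**Lemma 2.** Suppose $0<|C_1|\le2^{M-2}$. For any parameters, the vote of Core-$n$ has the form

$$V(\mathbf v)=\text{const}+\sum_{j=1}^n\left(F_j(\mathbf v,\alpha_j)+F_j(\mathbf v,\alpha_j')\right),\tag{5}$$

where $\alpha_1'\ge\dots\ge\alpha_n'$, and where $\alpha_1\le1$ implies $\alpha_2=\dots=\alpha_n$.

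*Proof.* We may take $A_i,R_i$ to be non-negative integers. In rank $j$ we have $N_1+N_2=2^{M-j}$. So a pattern of rank $j$ lies in $\mathcal S^1$ exactly when $\nu\ge\alpha_j$, and in $\mathcal S^2$ exactly when $\nu<\alpha_j'$, where

$$\alpha_j=\frac{\max(A_1,\,2^{M-j}-R_1)}{|C_1|},\qquad\alpha_j'=\frac{1+\min(R_2,\,2^{M-j}-A_2)}{|C_1|}.$$

Every vector possesses $\binom Mj$ patterns of rank $j$, which gives (5). The $\alpha'_j$ are clearly non-increasing. If $\alpha_1\le1$, then $R_1\ge2^{M-2}$, and so $\alpha_j=A_1/|C_1|$ for $j\ge2$. ▷

We call $\alpha_j$ and $\alpha_j'$ the *thresholds of rank $j$*.

### 4.2. Construction of the classification.

Put $d=2^{-N-2}$ and $\delta=d/10$. Fix rational $\eta,\eta'$ with

$$\tfrac14(1-d)^2(1+\delta)^2<\eta<\eta'<\tfrac14(1-d)(1-\delta)^2.\tag{6}$$

This is possible because $4\delta<d$.

*Items.* Certain descriptors are called *items*. They are divided into *groups*, and the groups are distributed among five *regions* numbered $0,\dots,4$. Groups are of three kinds, each with a *nominal rate* $\rho$:

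| Kind | Number of items | Nominal rate $\rho$ |
|---|---|---|
| ordinary | $1,\dots,N$ | $1$ |
| marked | $1$ or $2$ | $\frac43(1-4d)$ |
| special | $1$ | $1-d$ |

The *actual rate* $\rho_B$ of a group $B$ is $(1+\delta)\rho$ in region 0 and $(1-\delta)\rho$ elsewhere.

A *packet* is a non-empty subset of a group. Region 3 contains one special group. Every other region contains two, and their two items form the *couple* of that region.

Assign an indeterminate to each type of packet or couple: $\omega_j$ to ordinary packets of size $j$, $\omega_j'$ to marked packets of size $j$, $\omega''$ to special packets, and $\psi$ to couples. Let $\Lambda_i$ be the sum of these indeterminates over all packets and couples of region $i$. We choose the numbers of groups so that

$$\begin{aligned}\Lambda_0-\Lambda_1&=\omega_2',&\Lambda_0-\Lambda_2&=\omega_1-\omega_2',\\ \Lambda_0-\Lambda_3&=\omega''+\psi-\omega_1,\qquad&\Lambda_0-\Lambda_4&=\sum_{j=2}^N\left(1_T(j)-1_T(j-1)\right)\omega_j,\end{aligned}\tag{7}$$

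where $1_T$ is the indicator of $T$.

This can be done as follows. An ordinary group of size $m$ contributes $\sum_j\binom mj\omega_j$, and a marked group contributes $\sum_j\binom mj\omega'_j$. These systems are unitriangular, so every integer form in the $\omega_j,\omega_j'$ is an integer combination of such contributions. Put sufficiently many ordinary and marked groups of every size into region 0. Obtain the other regions by altering these numbers accordingly. Region 0 then has at least $N+2$ groups.

*Controls.* Add a *switch* $y_B$ for each group $B$, and six *guards* $b,s_1,s_2,t_1,t_2,t_3$. Switches and guards are called *controls*. We impose two constraints:

- An item of $B$ may equal 1 only if $y_B=1$.
- Switches from different regions may not both equal 1.

*Ballasts.* Let $\tau$ be a pattern on the controls. A *ballast of weight $k2^l$ on $\tau$* consists of $k-1+l$ new descriptors. Each may equal 1 only if $\tau$ is possessed, and the first $k-1$ must form a non-increasing sequence. It has $k2^l$ admissible states if $\tau$ is possessed, and one otherwise. We use these ballasts:

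| Pattern | Weight |
|---|---|
| $y_B=0$, for each $B$ | $2^{\lvert B\rvert}/(\rho_B\varepsilon)$ |
| $b=0$ | $1/((1-2d)\varepsilon)$ |
| each of the two non-constant values of $(s_1,s_2)$ | $1/(2\eta'\varepsilon^2)$ |
| each of the six non-constant values of $(t_1,t_2,t_3)$ | $\varepsilon^{-N-1}$ |

Here $1/\varepsilon=k_02^r$, where the fixed integer $k_0$ clears all denominators and $r$ is large. Each weight is then a fixed integer $k$ times a power of 2, so the monotone sequences have lengths independent of $\varepsilon$.

Let $\Omega$ be the set of vectors satisfying all the constraints. Define

$$C_1=\{\mathbf v\in\Omega\mid\text{at least one item of region 0 equals }0\},\qquad C_2=X^M\setminus C_1.$$

The set $\Omega$ is defined by forbidding patterns of rank 2, none of which is supported on two items.

*Duplication.* Finally, replace each switch and each ballast descriptor by $D_0$ copies, and each guard by $D\ge D_0$ copies. In $\Omega$ all copies of a descriptor are required to be equal. Items are not duplicated. We take $D_0-1$ to be the value of $\Lambda_0$ when all indeterminates equal 2. Clearly $|C_1|\le2^{M-2}$.

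The number $\varepsilon$ is chosen first, sufficiently small, and then $D$ is chosen sufficiently large. Put

$$p_1=\nu(b=1),\qquad p_2=\nu(s_1=s_2=1),\qquad p_j=\nu(t_1=t_2=t_3=1)\quad(j\ge3).$$

**Definition 5.** The *pattern of a packet* prescribes 0 to all its items, and the *cost* of the packet is one minus the frequency of this pattern. The *pattern of a couple* prescribes 1 to both its items, and the *cost* of the couple is the frequency of this pattern.

**Lemma 3.** As $\varepsilon\to0$ the following hold, independently of $D$.

*a.* $p_1\sim(1-2d)\varepsilon$, $p_2\sim\eta'\varepsilon^2$ and $p_3\sim\varepsilon^{N+1}/6$. The cost of a packet of size $j$ in $B$ is $\sim\rho_B(1-2^{-j})\varepsilon$ and is less than $(1-3d)\varepsilon$. The cost of a couple whose groups have actual rate $\rho_B$ is $\sim\rho_B^2\varepsilon^2/4$ and is less than $\eta\varepsilon^2$.

*b.* The patterns of frequency greater than $1-p_1$ are exactly the patterns of packets.

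*c.* Let a pattern $\sigma$ of rank $j\le N$ be possessed by a vector of $\Omega$, and suppose it does not prescribe one and the same value to all of $t_1,t_2,t_3$. Then $\nu(\sigma)\ge p_j$, with two exceptions: the patterns of rank 1 prescribing 1 to an item, and the patterns of couples.

*Proof.* It suffices to argue before duplication. Indeed, a pattern on the copies is either contradictory or equivalent to a pattern of no greater rank, and $p_1>p_2>p_3$ by *a*.

Consider the uniform distribution on $\Omega$. It has four independent components: the items with the switches, $b$, $(s_1,s_2)$ and $(t_1,t_2,t_3)$, each taken with its ballasts. Counting states gives the asymptotics of the $p_j$.

A group has $2^{|B|}$ states with $y_B=1$ and $2^{|B|}/(\rho_B\varepsilon)$ states with $y_B=0$. Hence a given set of switches of one region is exactly the set of switches equal to 1 with probability $(1+O(\varepsilon))\prod\rho_B\varepsilon$, the product being over that set. Given the switches, the items of groups with $y_B=1$ are independent and uniform. This gives the asymptotics of the costs. The upper bounds on them follow from $(1+\delta)(1-4d)<1-3d$ and (6).

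The set $\Omega\setminus C_1$ has probability $O(\varepsilon^{N+2})$. Its removal affects none of the estimates in this proof, and it leaves the distribution of the guards unchanged. This proves *a*.

Call a pattern of rank 1 *rare* if it prescribes 1 to an item, a switch or $b$. The frequencies of these are respectively $\sim\rho_B\varepsilon/2$, $\sim\rho_B\varepsilon$ and $p_1$. All other patterns of rank 1 have frequencies bounded away from zero. Since $\rho_B\ge(1-d)(1-\delta)>1-2d$, only the rare patterns on items have frequency below $p_1$. This is *c* for $j=1$.

It follows that a pattern of frequency greater than $1-p_1$ can only prescribe zeros to items. If it involves two groups $B$ and $B'$, then

$$1-\nu\ge\tfrac12(\rho_B+\rho_{B'})\varepsilon-O(\varepsilon^2)>p_1.$$

Together with *a*, this proves *b*.

Now let $\sigma$ be as in *c*. Say that $\sigma$ *requires* $y_B$ if it prescribes 1 to $y_B$ or to an item of $B$, and that it requires $b$ if it prescribes $b=1$. Take a vector of $\Omega$ possessing $\sigma$ and modify it as follows:

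- Set to zero every switch that is not required, together with its items. Do the same with $b$.
- If $t_1=t_2=t_3$, change one of them outside the support of $\sigma$.
- If $s_1=s_2$ and one of them is outside the support, change it.

The vector remains in $\Omega$ and still possesses $\sigma$. Given the controls, a pattern of rank at most $N$ has conditional probability either zero or bounded away from zero. So if $\sigma$ requires $k$ controls, its frequency is at least a constant times $\varepsilon^k$, or times $\varepsilon^{k+2}$ when it prescribes $s_1=s_2$. In either case the exponent is at most $j\le N$, which proves *c* for $j\ge3$.

For $j=2$ the frequency is at least a constant times $\varepsilon$, except in two cases. If $\sigma$ prescribes $s_1=s_2$, its frequency is $p_2$. If $\sigma$ consists of two rare patterns requiring different controls, its frequency is asymptotic to the product of theirs. Unless $\sigma$ is the pattern of a couple, this product is at least $(1+o(1))(1-d)(1-\delta)^2\varepsilon^2/4$, which exceeds $p_2$ by (6). ▷

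### 4.3. The values of n yielding self-recognition.

**Lemma 4.** If $n\in T$, the classification is self-recognizable by Core-$n$.

*Proof.* Put $\kappa=(1-3d)\varepsilon$ and

$$A_1=(1-\kappa)|C_1|,\quad R_1=\infty,\quad A_2=2^{M-2}-\eta\varepsilon^2|C_1|,\quad R_2=\kappa|C_1|.$$

By Lemma 3, $\mathcal S^1$ consists of the patterns of packets of size at most $n$.

Since $A_2>2^{M-3}$, the list $\mathcal S^2$ has no patterns of rank above 2. In rank 1 it contains the patterns with $\nu\le\kappa$, that is, those prescribing 1 to an item. In rank 2 it contains the patterns with $\nu\le\eta\varepsilon^2$. These are the patterns of couples and the patterns possessed by no vector of $\Omega$. Let $Z(\mathbf v)$ count the patterns of the last kind possessed by $\mathbf v$.

Give the indeterminates the following values: 2 for packets of size 1, 1 for packets of sizes $2,\dots,n$ and for couples, and 0 for larger packets. All four differences (7) then equal 1. Moreover,

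$$V(\mathbf v)=\text{const}-\Lambda(\mathbf v)-Z(\mathbf v),$$

where $\Lambda(\mathbf v)$ is the total value of the packets containing an item equal to 1 and of the couples with both items equal to 1. There are three cases.

If $\mathbf v\in C_1$, then $Z(\mathbf v)=0$ and all non-zero items lie in one region $i$. For $i\ne0$ we get $\Lambda(\mathbf v)\le\Lambda_i<\Lambda_0$. For $i=0$ some item of the region vanishes, so again $\Lambda(\mathbf v)<\Lambda_0$.

If $\mathbf v\in\Omega\setminus C_1$, then $\Lambda(\mathbf v)=\Lambda_0$.

If $\mathbf v\notin\Omega$, then either the copies of some descriptor disagree, or all copies agree and a forbidden pattern involving a duplicated descriptor is possessed. In both cases $Z(\mathbf v)\ge D_0-1\ge\Lambda_0$.

Thus $C_1=\{\Lambda+Z<\Lambda_0\}$, as required. ▷

For the converse we use six vectors of $\Omega$. In $\mathbf w_i$ $(0\le i\le4)$ the items and switches of region $i$ and the guards $s_1,t_1$ equal 1, and all other descriptors equal 0. The vector $\mathbf u$ is obtained from $\mathbf w_1$ by setting all six guards to 1. Then $\mathbf w_0\in C_2$, while the other five vectors lie in $C_1$.

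Call a threshold $\theta$ of rank $j$ *high* if $\theta>1-p_1$, and *low* if $\theta\le p_j$.

**Lemma 5.** If $D$ is large enough, then in any self-recognition by Core-$n$ with $n\le N$ every threshold is high or low.

*Proof.* We estimate $\Phi=F_j(\mathbf w_0,\theta)-F_j(\mathbf u,\theta)$. Constants here may depend on $\varepsilon$, but not on $D$ or $\theta$.

If $\theta$ is high, both terms are $O(1)$ by Lemma 3*b*. If $\theta$ is low, then $F_j(\mathbf w_0,\theta)\ge\binom Mj-O(1)$ by Lemma 3*c*. In both cases $\Phi\ge-O(1)$.

Now let $p_j<\theta\le1-p_1$. We compare the patterns of $\mathbf w_0$ and $\mathbf u$ support by support. All but $O(D^{j-1})$ supports of size $j$ consist of copies of guards.

On such a support the pattern of $\mathbf w_0$ is at least as frequent as that of $\mathbf u$. Indeed, the three components of guards are independent, and the value $b=0$ is more frequent than $b=1$. On any subset of $\{s_1,s_2\}$ or of $\{t_1,t_2,t_3\}$, the constant assignments are the least frequent ones.

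Furthermore, at least $cD^j$ of these supports, with a constant $c>0$, are counted for $\mathbf w_0$ and not for $\mathbf u$:

- If $\theta>p_1$, take the supports consisting of copies of $b$.
- If $\theta\le p_1$ and $j=2$, take one copy of $s_1$ and one of $s_2$.
- If $\theta\le p_1$ and $j\ge3$, take the supports consisting of copies of $t_1,t_2,t_3$ in which all three occur.

The frequencies for $\mathbf u$ are respectively $p_1,p_2,p_3$. Those for $\mathbf w_0$ are $1-p_1$, nearly $1/2$ and nearly $1/6$. Hence $\Phi\ge cD^j-O(D^{j-1})$.

By (5), for large $D$ a single threshold that is neither high nor low forces $V(\mathbf w_0)>V(\mathbf u)$. This is incompatible with recognition. ▷

**Lemma 6.** If the classification is self-recognizable by Core-$n$ with $n\le N$, then $n\in T$.

*Proof.* By Lemma 5 every threshold is high or low. Say that a threshold $\theta$ of rank $j$ *charges* the following objects:

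- if $\theta$ is high, the packets of size $j$ and cost at most $1-\theta$;
- if $\theta$ is low and $j=1$, the packets of size 1 and cost less than $\theta$;
- if $\theta$ is low and $j=2$, the couples of cost less than $\theta$;
- if $\theta$ is low and $j\ge3$, nothing.

By Lemma 3, $F_j(\mathbf w_i,\theta)$ equals a number independent of $i$ minus the number of objects of region $i$ charged by $\theta$.

Define the *nominal cost* of a packet of size $j$ as $\rho(1-2^{-j})\varepsilon$, and that of a couple as $(1-d)^2\varepsilon^2/4$. By Lemma 3*a*, for small $\varepsilon$ the true costs exceed the nominal ones in region 0 and are below them in the other regions.

Give each indeterminate the value 0, 1 or 2 equal to the number of thresholds that would charge an object of its type having the nominal cost. An object of region 0 is charged at most this many times, and an object of another region at least this many times. Therefore

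$$0<V(\mathbf w_i)-V(\mathbf w_0)\le\Lambda_0-\Lambda_i\qquad(1\le i\le4),$$

and all four forms (7) are positive.

The first two forms give $n\ge2$, $\omega_2'=1$ and $\omega_1=2$. The third then gives $\psi>0$. So one threshold $\theta$ of rank 2 is high and satisfies

$$1-\theta\ge(1-4d)\varepsilon=(1-2^{-N})\varepsilon.\tag{8}$$

The other is low and exceeds $(1-d)^2\varepsilon^2/4$, hence also $p_3$. The right-hand side of (8) is at least the nominal cost of every ordinary packet. In particular, $\omega_2=1$.

Let $n\ge3$. Since $\omega_1=2$, the threshold $\alpha_1$ charges an object of positive cost, so $\alpha_1\le1$. By Lemma 2, $\alpha_2=\dots=\alpha_n$. If $\alpha_2$ were the low threshold of rank 2, we would have $p_3<\alpha_3\le p_2$, contrary to Lemma 5. Thus $\alpha_2,\dots,\alpha_n$ are high and satisfy (8). The thresholds $\alpha_j'\le\alpha_2'$ with $j\ge2$ are not high.

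Consequently, for any $n\ge2$ we have $\omega_j=1$ for $2\le j\le n$, while $\omega_j=0$ for $j>n$. The last form in (7) equals $1_T(n)-1_T(1)=1_T(n)$. It is positive, so $n\in T$. ▷

Lemmas 4 and 6 together prove Theorem 3. ▷
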